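# Capacity Pre-Log of Noncoherent SIMO Channels via Parity Checks and Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of a theorem of Morgenshtern *et al.* on the noncoherent Rayleigh block-fading single-input multiple-output (SIMO) channel. The channel has $R$ independent, identically distributed subchannels, block length $L$, and a rank-$Q$ covariance matrix $DD^{\mathsf H}$ with unit diagonal. The theorem states that the capacity pre-log is $\min[1-1/L,\,R(1-Q/L)]$ whenever any $Q$ rows of the $L\times Q$ matrix $D$ are linearly independent. Our lower bound applies a Gaussian entropy inequality to parity checks on the reciprocals of the input symbols, and concludes with Fatou's lemma. Our upper bound rounds the signal to the noise level. No earlier capacity result is used. With one further argument, the same method gives the pre-log for every covariance matrix with unit diagonal.

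## I. Introduction

The capacity pre-log is the limiting ratio of capacity to the logarithm of the signal-to-noise ratio (SNR). For a SIMO Rayleigh channel whose receiver knows the fading, it equals one [2]. In the *noncoherent setting*, only the law of the fading is known. The pre-log then drops to $1-1/L$ if the fading is constant on independent blocks of length $L$ [3]. If the fading varies within each block, with a covariance matrix of rank $Q$, a single receive antenna yields $1-Q/L$ [4]. Morgenshtern *et al.* [1] proved that, under a linear-independence condition called Property (A), $R$ receive antennas yield

$$\chi=\min[1-1/L,\;R(1-Q/L)].\tag{1}$$

The lower bound in [1] estimates the differential entropy of the channel output. It selects pilot symbols and output coordinates, proves that the resulting map is one-to-one almost everywhere, and factorizes its Jacobian determinant. Hironaka's theorem then shows that the logarithm of this determinant is integrable. The upper bound rests on the capacity results of Zheng and Tse [3] and of Lapidoth and Moser [5].

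Several later works bear on the lower bound. Koliander *et al.* [6], [7] replace Hironaka's theorem by a property of subharmonic functions, while keeping the change of variables. Karzand and Zheng [8] use pilots and a constellation argument that asks only for almost-sure nondegeneracy. Their pre-log $1-\lceil Q/R\rceil/L$ can fall below (1) when $R<Q$. In work on a different channel, Xiong *et al.* [9, Prop. 1] express achievable pre-logs as differences of Jacobian ranks. This could replace the integrability step of [1], at the price of using the theory of information dimension.

The contribution of this paper is a proof of both halves of (1) from textbook facts. For the lower bound, we estimate the entropy of the *input given the output*. This leads to a quantity of the form $\log\det(I+A^{\mathsf H}A)$, which is nonnegative and so has no singularity to integrate. Pilots, coordinate selection, injectivity, and Jacobians are not needed, and the two regimes in (1) are handled together. For the upper bound, one side-information inequality replaces both [3] and [5]. The argument is aimed at the pre-log and does not recover the bounded remainder terms that appear inside the proof in [1].

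Several ingredients come from earlier work. Passing to reciprocal symbols is the idea of [1, Sec. III] and is also used in [8]. Eliminating an unknown signal by projection is standard in blind calibration [10]; see [11] for the related identifiability problem. Our test channel with prescribed zeros is adapted from [1, Lem. 8]. Bounding a conditional entropy by an auxiliary density is a standard device [12]. Revealing coarse information on the input magnitudes [13] and rounding at the noise level [14] are familiar from other capacity problems.

*Notation:* Random vectors and matrices are boldface. We write $[m:n]=\{m,\dots,n\}$, and $G_{\mathcal I}$ consists of the rows of $G$ indexed by $\mathcal I$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Entropy and differential entropy are $H(\cdot)$ and $h(\cdot)$, and $\log$ is the natural logarithm. Entrywise rounding to a nearest point of $\mathbb Z+\mathrm i\mathbb Z$, with a fixed rule for ties, is written $\langle\cdot\rangle$.

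## II. System Model

Within one block, the input $\mathbf x\in\mathbb C^L$ and the output $\mathbf Y\in\mathbb C^{L\times R}$ are related by

$$\mathbf Y=\sqrt\rho\,\operatorname{diag}(\mathbf x)\mathbf H+\mathbf W,\qquad \mathbf H=D\mathbf S.\tag{2}$$

Here $\rho$ is the SNR, and the fixed matrix $D\in\mathbb C^{L\times Q}$ has rank $Q$ and rows of unit norm. The matrices $\mathbf S\in\mathbb C^{Q\times R}$ and $\mathbf W\in\mathbb C^{L\times R}$ have independent $\mathcal{CN}(0,1)$ entries and are drawn afresh in each block. The variables $\mathbf x,\mathbf S,\mathbf W$ are independent. Capacity and pre-log are

$$C(\rho)=\frac1L\sup_{\mathbb E\|\mathbf x\|^2\le L}I(\mathbf x;\mathbf Y),\qquad \chi=\lim_{\rho\to\infty}\frac{C(\rho)}{\log\rho}.$$

We write $\mathcal V$ for the column space of $D$, and $\mathcal V^R$ for the space of $L\times R$ matrices with all columns in $\mathcal V$.

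## III. Intuitive Analysis

This section is motivation only. Take $L=3$ and $Q=R=2$, and suppose that the fading at antenna $r$ obeys $h_{3r}=\alpha h_{1r}+\beta h_{2r}$ with $\alpha\beta\ne0$. The reciprocals $z_l=1/x_l$ then satisfy the parity checks

$$\alpha y_{1r}z_1+\beta y_{2r}z_2-y_{3r}z_3=\text{noise},\qquad r=1,2.$$

The receiver knows the coefficients, which have size $\sqrt\rho$. Each independent check therefore fixes one complex dimension of $z$ to accuracy $1/\sqrt\rho$ and should be worth $\log\rho$. In general there are $R(L-Q)$ checks. Without noise they are homogeneous and have a nonzero solution, so at most $L-1$ of them are independent. This suggests (1).

For the converse, write $\sqrt\rho\,x_l$ in floating-point form. The exponent has entropy about $\log\log\rho$ at most. The mantissa, once multiplied by an unknown fading coefficient, conveys only a bounded amount of information. We can hide $Q$ mantissas in $Q$ rows of $\mathbf H$, or one mantissa in all of $\mathbf H$. These two choices give the two terms in (1).

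## IV. The Capacity Pre-Log

**Theorem 1** ([1, Thm. 1]). *Assume*

*Property (A): any $Q$ rows of $D$ are linearly independent.*

*Then the pre-log of the channel (2) exists and equals $\min[1-1/L,\,R(1-Q/L)]$.*

*Remark 1:* Put $n=\min[L-1,\,R(L-Q)]$. Section V proves, without Property (A), that

$$\limsup_{\rho\to\infty}\frac{L\,C(\rho)}{\log\rho}\le n.\tag{3}$$

Section VI proves, under Property (A), that

$$\liminf_{\rho\to\infty}\frac{L\,C(\rho)}{\log\rho}\ge n.\tag{4}$$

These two sections contain the entire proof of Theorem 1.

*Remark 2:* According to [1, Rem. 2], a weaker condition, Property (A′), suffices for (4). Appendix A proves this as well.

The method also applies when no independence condition holds. For a partition $\mathcal P$ of $[1:L]$ into $|\mathcal P|$ nonempty classes, let

$$\delta(\mathcal P)=L-|\mathcal P|+R\Bigl(\sum_{\mathcal B\in\mathcal P}\operatorname{rank}D_{\mathcal B}-Q\Bigr).$$

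**Theorem 2.** *For every $D$ of rank $Q$ with rows of unit norm, the pre-log of the channel (2) exists and equals $\min_{\mathcal P}\delta(\mathcal P)/L$.*

The two terms in (1) correspond to the partition with one class and the partition into singletons. Theorem 2 is proved in Appendix B and is not used elsewhere.

## V. Proof of the Upper Bound (3)

Let $\mathcal Q=[1:Q]$, and reorder the time slots so that $D_{\mathcal Q}$ is invertible. Fix any input with $\mathbb E\|\mathbf x\|^2\le L$. All $O(\cdot)$ terms refer to $\rho\to\infty$ and are uniform over such inputs.

### A. Side information and rounding

**Lemma 3.** *Let $\mathbf G=\boldsymbol\Lambda\mathbf H$, where $\boldsymbol\Lambda$ is a diagonal matrix determined by $\mathbf x$ whose diagonal entries have modulus in $[1,2]$. Let $\mathbf u$ be a discrete function of $(\mathbf x,\mathbf S)$, and let $\hat{\mathbf Y}$ be a function of $(\mathbf G_{\mathcal Q},\mathbf u)$ with $\mathbb E\|\mathbf Y-\hat{\mathbf Y}\|^2=O(1)$. Then*

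$$I(\mathbf x;\mathbf Y)\le H(\mathbf u)+O(1).$$

*Proof:* We have

$$\begin{aligned}
I(\mathbf x;\mathbf Y)&\overset{(a)}\le I(\mathbf x;\mathbf G_{\mathcal Q})+H(\mathbf u)+I(\mathbf x;\mathbf Y\mid\mathbf G_{\mathcal Q},\mathbf u)\\
&\overset{(b)}\le \bigl[h(\mathbf G_{\mathcal Q})-h(\mathbf H_{\mathcal Q})\bigr]+H(\mathbf u)+\bigl[h(\mathbf Y-\hat{\mathbf Y})-h(\mathbf W)\bigr].
\end{aligned}$$

Step (a) reveals $(\mathbf G_{\mathcal Q},\mathbf u)$ to the receiver and uses the chain rule. For the first bracket in (b), note that $h(\mathbf G_{\mathcal Q}\mid\mathbf x)\ge h(\mathbf H_{\mathcal Q})$, since scaling by factors of modulus at least one cannot decrease differential entropy. For the second, conditioning reduces entropy, so

$$h(\mathbf Y\mid\mathbf G_{\mathcal Q},\mathbf u)\le h(\mathbf Y-\hat{\mathbf Y}),\qquad h(\mathbf Y\mid\mathbf x,\mathbf G_{\mathcal Q},\mathbf u)\ge h(\mathbf Y\mid\mathbf x,\mathbf S)=h(\mathbf W).$$

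Both $\mathbf G_{\mathcal Q}$ and $\mathbf Y-\hat{\mathbf Y}$ have bounded second moments, so their differential entropies are bounded above. Finally, $h(\mathbf W)$ and $h(\mathbf H_{\mathcal Q})$ are finite constants, the latter because $D_{\mathcal Q}$ is invertible. ∎

Put $a_l=\sqrt\rho\,x_l$, so that $\mathbb E|a_l|^2\le L\rho$. If $|a_l|\ge1$, define the exponent $t_l=\lfloor\log_2|a_l|\rfloor$ and the mantissa $\lambda_l=2^{-t_l}a_l$. Otherwise set $t_l=0$ and $\lambda_l=1$. In both cases,

$$1\le|\lambda_l|\le2,\qquad |a_l-2^{t_l}\lambda_l|\le2.\tag{5}$$

Since $t_l\le\log(1+|a_l|^2)$, Jensen's inequality gives $\mathbb E\,t_l\le\log(1+L\rho)$. The geometric law maximizes entropy on the nonnegative integers for a given mean, so

$$H(t_l)\le1+\log(1+\mathbb E\,t_l)\le\log\log\rho+O(1).\tag{6}$$

Next, let $b$ be any complex random variable with $\mathbb E|b|^2=O(\rho)$. Let $d$ be independent of $b$ and uniform on the unit square. The Gaussian maximum-entropy bound gives

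$$H(\langle b\rangle)=h(\langle b\rangle+d)\le\log\rho+O(1).\tag{7}$$

### B. First part: the bound $R(L-Q)$

Take $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$. Let $\mathbf u$ consist of $t_1,\dots,t_Q$ and the $R(L-Q)$ numbers $\langle a_lh_{lr}\rangle$ with $l>Q$. Set

$$\hat y_{lr}=\begin{cases}2^{t_l}g_{lr},&l\le Q,\\ \langle a_lh_{lr}\rangle,&l>Q.\end{cases}$$

By (5), every entry of $\mathbf Y-\hat{\mathbf Y}$ has second moment at most $5$. Lemma 3, (6), and (7) yield

$$I(\mathbf x;\mathbf Y)\le R(L-Q)\log\rho+Q\log\log\rho+O(1).$$

### C. Second part: the bound $L-1$

Take $\boldsymbol\Lambda=\lambda_1I_L$. Then $\mathbf G_{\mathcal Q}$ determines all of $\mathbf G=DD_{\mathcal Q}^{-1}\mathbf G_{\mathcal Q}$. Set

$$\mathbf u=\bigl(2^{t_1},\langle a_2/\lambda_1\rangle,\dots,\langle a_L/\lambda_1\rangle\bigr),\qquad \hat{\mathbf Y}=\operatorname{diag}(\mathbf u)\mathbf G.$$

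The entries of $\mathbf Y-\hat{\mathbf Y}$ are $(a_l-\lambda_1u_l)h_{lr}+w_{lr}$, and $|a_l-\lambda_1u_l|\le2$. Their second moments are again at most $5$. Lemma 3, (6), and (7) yield

$$I(\mathbf x;\mathbf Y)\le(L-1)\log\rho+\log\log\rho+O(1).$$

The two parts together prove (3). ∎

## VI. Proof of the Lower Bound (4)

### A. Architecture of the proof

Let $N$ be the orthogonal projector onto $\mathcal V^\perp$. For $G=[g_1\cdots g_R]\in\mathbb C^{L\times R}$, define the parity-check matrix

$$A(G)=\begin{bmatrix}N\operatorname{diag}(g_1)\\ \vdots\\ N\operatorname{diag}(g_R)\end{bmatrix}\in\mathbb C^{RL\times L}.$$

The vector $A(G)z$ lists the columns of $N\operatorname{diag}(z)G$, so

$$\ker A(G)=\{z\in\mathbb C^L:\operatorname{diag}(z)G\in\mathcal V^R\}.\tag{8}$$

Let $k=\max_{G\in\mathcal V^R}\operatorname{rank}A(G)$. Some $k\times k$ minor of $A(DS)$ is a nonzero polynomial in $S$, and such a polynomial vanishes only on a null set. Hence $\operatorname{rank}A(\mathbf H)=k$ almost surely.

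Steps 1 and 2 show that the pre-log $k/L$ is achievable for every $D$. Step 3 shows that $k\ge n$ under Property (A).

### B. Step 1: A log-determinant bound

Let $z_1,\dots,z_L$ be independent and uniform on the annulus $1\le|z|\le2$, and send $x_l=1/z_l$. The power constraint holds, and $h(\mathbf z)=L\log(3\pi)$. Because $N\mathbf H=0$,

$$N\operatorname{diag}(\mathbf z)\mathbf Y=N\operatorname{diag}(\mathbf z)\mathbf W.$$

The matrix $\mathbf M=I_L+A(\mathbf Y)^{\mathsf H}A(\mathbf Y)$, which is a function of $\mathbf Y$, therefore satisfies

$$\mathbb E[\mathbf z^{\mathsf H}\mathbf M\mathbf z]=\mathbb E\|\mathbf z\|^2+\mathbb E\|N\operatorname{diag}(\mathbf z)\mathbf W\|^2\le4L(R+1).\tag{9}$$

Let $q(z\mid\mathbf Y)=\pi^{-L}\det(\mathbf M)\exp(-z^{\mathsf H}\mathbf Mz)$ be the density of $\mathcal{CN}(0,\mathbf M^{-1})$. Then

$$\begin{aligned}
I(\mathbf x;\mathbf Y)&\overset{(a)}=h(\mathbf z)-h(\mathbf z\mid\mathbf Y)\\
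&\overset{(b)}\ge h(\mathbf z)+\mathbb E\log q(\mathbf z\mid\mathbf Y)\\
&\overset{(c)}\ge\mathbb E\log\det\mathbf M-4L(R+1).
\end{aligned}\tag{10}$$

Here (a) holds because $\mathbf x$ and $\mathbf z$ determine each other, (b) is the nonnegativity of relative entropy, and (c) uses (9) and $h(\mathbf z)\ge L\log\pi$.

### C. Step 2: Passing to the limit

The law of $(\mathbf x,\mathbf H,\mathbf W)$ does not depend on $\rho$. For each realization,

$$\rho^{-1/2}A(\mathbf Y)=A(\mathbf H)\operatorname{diag}(\mathbf x)+\rho^{-1/2}A(\mathbf W)\longrightarrow A(\mathbf H)\operatorname{diag}(\mathbf x)$$

as $\rho\to\infty$. Almost surely the limit has rank $k$, and then the $k$ largest eigenvalues of $\mathbf M/\rho$ converge to positive numbers. All eigenvalues of $\mathbf M$ are at least one. Consequently,

$$\log\det\mathbf M\ge0\qquad\text{and}\qquad\liminf_{\rho\to\infty}\frac{\log\det\mathbf M}{\log\rho}\ge k\quad\text{almost surely}.$$

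Dividing (10) by $\log\rho$ and applying Fatou's lemma gives

$$\liminf_{\rho\to\infty}\frac{L\,C(\rho)}{\log\rho}\ge k.\tag{11}$$

### D. Step 3: A channel realization with $n$ independent checks

Property (A) says that a vector in $\mathcal V$ with $Q$ zero entries is the zero vector.

Since $n\le L-1$ and $n\le R(L-Q)$, we can cover $[1:n+1]$ by sets $\mathcal K_1,\dots,\mathcal K_R\subseteq[1:L]$, each consisting of the index $1$ and $L-Q$ other indices. As $\dim\mathcal V=Q$, there is a nonzero $g_r\in\mathcal V$ that vanishes at the $Q-1$ indices outside $\mathcal K_r$. By Property (A), it has no further zeros.

Let $G=[g_1\cdots g_R]$ and $z\in\ker A(G)$. By (8), the vector $\operatorname{diag}(z)g_r-z_1g_r$ lies in $\mathcal V$. It vanishes outside $\mathcal K_r$ and at the index $1$, so it has $Q$ zeros and must be zero. Thus $z_l=z_1$ for all $l\in\mathcal K_r$ and all $r$, and in particular

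$$z_1=z_2=\dots=z_{n+1}.$$

Hence $\dim\ker A(G)\le L-n$, which gives $k\ge n$. With (11), this proves (4) and completes the proof of Theorem 1. ∎

## VII. Conclusions and Future Work

For the SIMO channel (2), the pre-log per block is the number of independent parity checks that the noiseless output imposes on the reciprocal input symbols. Under Property (A), this number is $\min[L-1,R(L-Q)]$.

The lower bound depends on being able to divide each row of the output by a single input symbol. With several transmit antennas this is no longer possible, and we do not know a substitute that is equally simple.

## Appendix A: The Lower Bound under Property (A′)

Property (A′) requires a set $\mathcal K\subseteq[1:L]$ of size $\min(\lceil(RQ-1)/(R-1)\rceil,L)$, read as $L$ when $R=1$, such that any $Q$ rows of $D_{\mathcal K}$ are linearly independent.

If $|\mathcal K|=L$, this is Property (A). Otherwise $|\mathcal K|\ge Q$ and $R(|\mathcal K|-Q)\ge|\mathcal K|-1$. By Step 3, the parity-check matrix built from $D_{\mathcal K}$ and $\mathbf H_{\mathcal K}$ then almost surely has only the constant vectors in its kernel. By (8), every $z\in\ker A(\mathbf H)$ is therefore equal to some constant $c$ on $\mathcal K$.

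Let $\mathbf h_1$ be the first column of $\mathbf H$. The vector $\operatorname{diag}(z)\mathbf h_1-c\mathbf h_1\in\mathcal V$ vanishes on $\mathcal K$, so it is zero because $\operatorname{rank}D_{\mathcal K}=Q$. Almost surely $\mathbf h_1$ has no zero entry, and then $z$ is constant. Thus $k\ge L-1$, and (11) gives (4). ∎

## Appendix B: Proof of Theorem 2

For a partition $\mathcal P$, let $\mathcal E$ be the space of vectors in $\mathbb C^L$ that are constant on each class. Let $\mathcal U\supseteq\mathcal V$ be the direct sum of the coordinate projections of $\mathcal V$ onto the classes. Then $\operatorname{diag}(e)\mathcal V\subseteq\mathcal U$ for all $e\in\mathcal E$, and

$$\delta(\mathcal P)=L-\dim\mathcal E+R(\dim\mathcal U-Q).$$

*Upper bound.* We use the notation of Section V. In each class of $\mathcal P$ choose an index $j$, and let the diagonal of $\boldsymbol\Lambda$ equal $\lambda_j$ on that class. Set $v_j=2^{t_j}$, and set $v_l=\langle a_l/\lambda_j\rangle$ for the other indices of the class. The entries of $\mathbf a-\boldsymbol\Lambda\mathbf v$ have modulus at most $2$, and $\mathbb E\|\mathbf v\|^2=O(\rho)$.

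The coordinates in $\mathcal Q$ are linearly independent functionals on $\mathcal V$, hence on $\mathcal U$. Complete them to a coordinate system on $\mathcal U$ by a set $\mathcal J$ of $\dim\mathcal U-Q$ further coordinates. The columns of $\mathbf G=\boldsymbol\Lambda\mathbf H$ lie in $\mathcal U$, so $\mathbf G=B_1\mathbf G_{\mathcal Q}+B_2\mathbf G_{\mathcal J}$ for fixed matrices $B_1,B_2$. Put

$$\mathbf u=\bigl(\mathbf v,\langle\sqrt\rho\,\mathbf G_{\mathcal J}\rangle\bigr),\qquad \hat{\mathbf G}=B_1\mathbf G_{\mathcal Q}+\rho^{-1/2}B_2\langle\sqrt\rho\,\mathbf G_{\mathcal J}\rangle,\qquad \hat{\mathbf Y}=\operatorname{diag}(\mathbf v)\hat{\mathbf G}.$$

We have the deterministic bound $\|\mathbf G-\hat{\mathbf G}\|=O(\rho^{-1/2})$. Therefore

$$\mathbf Y-\hat{\mathbf Y}=\operatorname{diag}(\mathbf a-\boldsymbol\Lambda\mathbf v)\mathbf H+\operatorname{diag}(\mathbf v)(\mathbf G-\hat{\mathbf G})+\mathbf W$$

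has bounded second moment. The variable $\mathbf u$ is specified by $|\mathcal P|$ exponents and $\delta(\mathcal P)$ rounded numbers. Lemma 3, (6), and (7) give, for every $\mathcal P$,

$$L\,C(\rho)\le\delta(\mathcal P)\log\rho+|\mathcal P|\log\log\rho+O(1).$$

*Lower bound.* By (11), it suffices to find a partition with $\delta(\mathcal P)=k$. Rank formulas of this kind are known as Dilworth truncations. This one can also be derived from Bernstein's theorem on Hadamard products of linear spaces [15], which is reproved in [16] by a method of Lovász and Yemini. We give a direct argument.

For $G\in\mathcal V^R$ with $\operatorname{rank}A(G)=k$, define a partition $\mathcal P(G)$ by placing $l$ and $l'$ in the same class when $z_l=z_{l'}$ for all $z\in\ker A(G)$. Choose such a $G$ for which $\mathcal P=\mathcal P(G)$ has the most classes. Then $\ker A(G)\subseteq\mathcal E$. A complex vector space is not a finite union of proper subspaces, so some $z\in\ker A(G)$ takes distinct values on distinct classes. Define

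$$\mathcal T=\mathcal V^R+\{\operatorname{diag}(e)G:e\in\mathcal E\}\subseteq\mathcal U^R.$$

We claim that $\mathcal T=\mathcal U^R$.

Let $F\in\mathcal V^R$. For small real $\epsilon$, a nonzero $k\times k$ minor of $A(G)$ stays nonzero in $A(G+\epsilon F)$, and the rank stays $k$ because $k$ is maximal. Cramer's rule thus gives a differentiable curve $z(\epsilon)\in\ker A(G+\epsilon F)$ with $z(0)=z$. For small $\epsilon$, the vector $z(\epsilon)$ still separates indices in different classes of $\mathcal P$. Hence $\mathcal P(G+\epsilon F)$ refines $\mathcal P$, and equals it by the choice of $G$. It follows that $z(\epsilon)\in\mathcal E$, and so $z'(0)\in\mathcal E$. Differentiating the relation $\operatorname{diag}(z(\epsilon))(G+\epsilon F)\in\mathcal V^R$ at $\epsilon=0$ gives

$$\operatorname{diag}(z)F+\operatorname{diag}(z'(0))G\in\mathcal V^R.$$

Thus $\operatorname{diag}(z)F\in\mathcal T$ for every $F\in\mathcal V^R$.

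Since $\mathcal E$ is closed under entrywise products, $\mathcal T$ is invariant under $\operatorname{diag}(z)$, and hence under every polynomial in $\operatorname{diag}(z)$. By interpolation, these polynomials include the coordinate projection onto each class. As $\mathcal T\supseteq\mathcal V^R$, the claim follows.

The map $e\mapsto\operatorname{diag}(e)G$ therefore sends $\mathcal E$ onto $\mathcal U^R/\mathcal V^R$. By (8), its kernel is $\ker A(G)$, which has dimension $L-k$. Counting dimensions gives $\dim\mathcal E-(L-k)=R(\dim\mathcal U-Q)$, that is, $k=\delta(\mathcal P)$. ∎
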